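\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \hfill\rule{0.3em}{0.5em}\par\smallskip}
\newcommand{\B}{\mathcal{B}}\newcommand{\mC}{\mathcal{C}}\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}\newcommand{\mH}{\mathcal{H}}\newcommand{\N}{\mathcal{N}}
\newcommand{\mP}{\mathcal{P}}\newcommand{\Q}{\mathcal{Q}}\newcommand{\mR}{\mathcal{R}}
\newcommand{\W}{\mathcal{W}}\newcommand{\X}{\mathcal{X}}\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}\newcommand{\R}{\mathbb{R}}\newcommand{\Ex}{\mathbb{E}}
\newcommand{\M}{\mathfrak{M}}\newcommand{\T}{\mathfrak{T}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}
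\title{Exact Low-Rank Regularization via Group Sparse Tensor Factorization With Asymptotically Sharp Recovery Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Group sparsity on the lateral slices of two tensor factors is an inexpensive prior for low tubal rank. Yu, Dai and Zhang bounded the regularizer it induces between two multiples of the tensor Schatten-$p$ penalty. However, the two bounds differ by a factor of at least $n_3^{1-p}$, where $n_3$ is the tube length. This paper computes the induced regularizer exactly, for all positive factor exponents and all admissible widths. For $p\le1$ it equals $\frac1p\sum_js_j^p$, where $s_j$ is the average of the $j$th singular values of the Fourier slices. Every local minimizer among the factorizations of a tensor is shown to be global, and for $p<1$ it is a rescaled t-SVD. We also determine all attainable bounds on the slice norms, which shows that no monotone penalty on these norms can remove the factor $n_3^{1-p}$. Finally, this factor favors group sparsity in worst-case recovery. As $n_3\to\infty$, the restricted isometry thresholds of the induced regularizer and of the Schatten-$p$ penalty are asymptotic to $C_pn_3^{-p/2}$ and $C_pn_3^{p/2-1}$, respectively, with the same explicit constant $C_p$.
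\end{abstract}

\begin{IEEEkeywords}
Low-rank tensor factorization, group sparsity, tubal rank, tensor Schatten-$p$ norm, restricted isometry property.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{T}{he} background of a hyperspectral image is highly correlated, and it is often modeled by a third order tensor of low tubal rank \cite{KM11,KBHH13}. Penalizing the singular values of this tensor calls for large singular value decompositions (SVDs) at every iteration. A cheaper route is to write the tensor as a product of two thin factors and to penalize the factors. The basic question is then which regularizer on the product is being used.

Earlier answers fall into three groups: spectral penalties on the factors, column penalties on the factors, and lateral slice penalties. Spectral penalties reproduce the Schatten-$p$ penalty exactly, both for matrices \cite{XLZ17} and under the t-product \cite{KXL18}, but they need SVDs of the factors. Column penalties avoid these. For matrices, exact formulas were given by Fan et al.\ \cite{FDCU19} for a family of exponents, by Giampouras et al.\ \cite{GVRH20} for all $p\in(0,1]$, and in \cite{VOH18,IOV20} for concave and weighted penalties. Wang et al.\ \cite{WZWW26} recently obtained a tensor version by penalizing each column of each transformed frontal slice separately. Lateral slice penalties instead put all frequencies of a column into one group, so the problem no longer splits into matrix problems.

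Yu, Dai and Zhang \cite{YDZ26} built their hyperspectral anomaly detector, called GSAA, on a penalty of the third kind. For $\X\in\R^{n_1\times d\times n_3}$ and $\Y\in\R^{n_2\times d\times n_3}$, let $\|\X\|_{F,p}=\sum_j\|\X(:,j,:)\|^p$ and
\[
J(\X,\Y)=\frac1{p_1}\|\X\|_{F,p_1}+\frac1{p_2}\|\Y\|_{F,p_2},\qquad \frac1p=\frac1{p_1}+\frac1{p_2}.
\]
Their factorization theorem \cite[Theorem 3.1]{YDZ26} states that the tubal rank is the least possible number of nonzero lateral slices, and that
\begin{equation}\label{eq:old}
\frac1p\|\Z\|_{S_p}^p\le\min_{\Z=\X*\Y^\top}J(\X,\Y)\le\Big(\frac{n_3^{1-p_1/2}}{p_1}+\frac{n_3^{1-p_2/2}}{p_2}\Big)\|\Z\|_{S_p}^p
\end{equation}
for $p_1,p_2\in(0,2]$ and $\rank_t(\Z)\le d\le\min\{n_1,n_2\}$.

Two questions are left open by \eqref{eq:old}. First, for $p<1$ the ratio of its two sides grows polynomially with $n_3$, and neither the minimum nor the minimizers are identified. Second, it is unclear whether the distance from the Schatten-$p$ penalty helps or harms low-rank modeling. We answer both questions, with the following contributions.
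\begin{itemize}
\item We replace \eqref{eq:old} by an identity that holds for all $p_1,p_2>0$ and all $d\ge\rank_t(\Z)$. We prove that every local minimizer attains this value, and we list all minimizers for $p<1$. In particular, at each local minimizer of the GSAA model the number of active slices equals the tubal rank of the background.
\item We characterize the bounds on the slice norms that a factorization of $\Z$ can satisfy. This evaluates general concave group penalties. It also shows that the optimal distortion $n_3^{1-p}$ in \eqref{eq:old} cannot be lowered by any other monotone penalty on the slice norms.
\item We find the restricted isometry thresholds of the induced regularizer and of the tensor Schatten-$p$ penalty, within a factor of three for every $n_3\ge2$ and with the exact leading constant as $n_3\to\infty$. Group sparsity tolerates an isometry constant that is larger by the factor $(1+o(1))n_3^{1-p}$.
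\end{itemize}

Section \ref{Sec:PK} fixes the notation. Section \ref{Sec:Ex} presents the exact regularizer and its consequences for GSAA. Section \ref{Sec:Rec} treats recovery, and Section \ref{Sec:Con} concludes. The theorems are proved in the supplementary material at the end of the paper.

\section{Preliminaries}\label{Sec:PK}
We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The Frobenius norm is $\|\cdot\|$, and $\X_j=\X(:,j,:)$ is the $j$th lateral slice. The $k$th frontal slice of $\bar\X=\mathrm{fft}(\X,[\;],3)$ is denoted by $\bar X^{(k)}$ and called a Fourier slice. Parseval's identity reads $\|\X\|^2=\frac1{n_3}\sum_k\|\bar X^{(k)}\|^2$.

For $k\in[n_3]$, let $k'\in[n_3]$ satisfy $k+k'\equiv2\pmod{n_3}$. A tensor is real exactly when its Fourier slices $k$ and $k'$ are complex conjugates for all $k$. Put $\mathbb F_k=\R$ if $k=k'$ and $\mathbb F_k=\mathbb C$ otherwise. Whenever we choose or modify Fourier slice $k$, we do so over $\mathbb F_k$ and make the conjugate choice at $k'$. All tensors therefore remain real.

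\begin{defi}\textbf{(t-product and t-SVD \cite{KM11})}
The relation $\Z=\X*\Y^\top$ means $\bar Z^{(k)}=\bar X^{(k)}(\bar Y^{(k)})^H$ for all $k$. A t-SVD $\Z=\mathcal U*\mathcal S*\mathcal V^\top$ is a choice of SVDs
\[
\bar Z^{(k)}=\sum_j\sigma_{jk}\bm u_{jk}\bm v_{jk}^H,\qquad \sigma_{1k}\ge\sigma_{2k}\ge\dots\ge0.
\]
We set $\sigma_{jk}=\sigma_{jk}(\Z)=0$ for $j>\min\{n_1,n_2\}$. Keeping only the terms with $j\le m$ gives the truncation $\Z_{[m]}$.
\end{defi}

\begin{defi}\textbf{(tensor singular values and tubal rank \cite{KBHH13,Lu20})}
The singular values of $\Z$ are
\[
s_j(\Z)=\mathcal S(j,j,1)=\frac1{n_3}\sum_{k=1}^{n_3}\sigma_{jk}(\Z).
\]
The tubal rank $\rank_t(\Z)$ is the number of nonzero $s_j(\Z)$, and the tensor nuclear norm is $\|\Z\|_*=\sum_js_j(\Z)$.
\end{defi}

\begin{defi}\textbf{(two spectral penalties)}
The tensor Schatten-$p$ penalty \cite{KXL18} and the tubal $\ell_p$ penalty are, respectively,
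\[
\|\Z\|_{S_p}^p=\frac1{n_3}\sum_{j,k}\sigma_{jk}(\Z)^p,\qquad \|\Z\|_{T_p}^p=\sum_js_j(\Z)^p.
\]
\end{defi}

\begin{defi}\textbf{(balanced t-SVD factors)}
Given a t-SVD of $\Z$ and a width $d\ge\rank_t(\Z)$, the balanced factors $(\mP,\Q)$ have $\sqrt{\sigma_{jk}}\bm u_{jk}$ and $\sqrt{\sigma_{jk}}\bm v_{jk}$ as the $j$th columns of $\bar P^{(k)}$ and $\bar Q^{(k)}$, for $j\in[d]$. Thus $\Z=\mP*\Q^\top$, the lateral slices of each factor are mutually orthogonal, and $\|\mP_j\|^2=\|\Q_j\|^2=s_j(\Z)$.
\end{defi}

The inequalities of Weyl and Mirsky \cite{Bha97}, applied to each Fourier slice and averaged, give
\begin{gather}
s_{j+m}(\Z)\le s_j(\Z-\W)\quad\text{if }\rank_t(\W)\le m,\label{eq:weyl}\\
\sum_j|s_j(\Z)-s_j(\W)|\le\|\Z-\W\|_*,\label{eq:mir1}\\
\frac1{n_3}\sum_{j,k}\big(\sigma_{jk}(\Z)-\sigma_{jk}(\W)\big)^2\le\|\Z-\W\|^2.\label{eq:mir2}
\end{gather}

\section{The Regularizer Induced by Group Sparsity}\label{Sec:Ex}
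We first solve the minimization problem in \eqref{eq:old}. We then pass to arbitrary penalties on the slice norms, and finally return to the GSAA model.

\subsection{Exact Group Sparse Low-Rank Tensor Factorization}
\begin{theorem}\label{Thm:main}
Let $\Z\in\R^{n_1\times n_2\times n_3}$, $r=\rank_t(\Z)$ and $d\ge\max\{r,1\}$. For any $p_1,p_2>0$ with $1/p=1/p_1+1/p_2$, the following hold.
\begin{itemize}
\item[(1)] The minimum is attained, and
\[
\min_{\Z=\X*\Y^\top}J(\X,\Y)=\begin{cases}\frac1p\|\Z\|_{T_p}^p,&\text{if }p\le1;\\[2pt] \frac1p\,d^{1-p}\|\Z\|_*^p,&\text{if }p\ge1.\end{cases}
\]
\item[(2)] Every local minimizer of $J$ on $\{(\X,\Y):\X*\Y^\top=\Z\}$ is a global minimizer.
\item[(3)] Let $p<1$. Up to a common permutation of the lateral slices, the minimizers are exactly the pairs with
\[
\X_j=s_j(\Z)^{p/p_1-1/2}\mP_j,\qquad \Y_j=s_j(\Z)^{p/p_2-1/2}\Q_j\qquad(j\le r)
\]
and $\X_j=0$, $\Y_j=0$ for $j>r$, where $(\mP,\Q)$ are balanced t-SVD factors of $\Z$.
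\end{itemize}
\end{theorem}

\begin{remark}
Group sparsity averages over the frequencies before taking the $p$th power, whereas the Schatten-$p$ penalty does so afterwards. As $p\to0$, $\|\Z\|_{T_p}^p$ tends to the tubal rank, while $\|\Z\|_{S_p}^p$ tends to the average rank of the Fourier slices. The two penalties agree if $n_3=1$ or $p=1$. For $p\le1$, statement (1) then reduces to the known matrix formulas \cite{FDCU19,GVRH20,VOH18} and to the known factorization of the tensor nuclear norm.
\end{remark}

\begin{remark}\label{Rem:kkt}
Statement (2) does not extend to Karush--Kuhn--Tucker (KKT) points. Let $n_1=n_2=n_3=d=2$, $p_1=p_2<2$ and $\bar X^{(k)}=\bar Y^{(k)}=\bm e_1\bm e_k^\top$. Then $\Z=\X*\Y^\top$ has tubal rank one, and $(\X,\Y)$ is a KKT point with multiplier $2^{1-p}\Z$. Its value is $2^{1-p}/p$, while the minimum is $1/p$.
\end{remark}

\subsection{General Penalties on the Slice Norms}
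The next result explains why the numbers $s_j(\Z)$ appear: they alone decide how small the lateral slices can be.

\begin{theorem}\label{Thm:prof}
Let $d\ge\rank_t(\Z)$.
\begin{itemize}
\item[(1)] For $\bm a,\bm b\in\R_+^d$, there is a factorization $\Z=\X*\Y^\top$ with $\|\X_j\|\le a_j$ and $\|\Y_j\|\le b_j$ for all $j$ if and only if
\begin{equation}\label{eq:prof}
\sum_{j\in[d]\setminus I}a_jb_j\ge\sum_{j>|I|}s_j(\Z)\quad\text{for every }I\subseteq[d].
\end{equation}
\item[(2)] Let $h:\R_+^2\to\R_+$, and suppose that $\varphi(c)=\inf_{ab=c}h(a,b)$ is nondecreasing and concave on $\R_+$. Then
\[
\inf_{\Z=\X*\Y^\top}\sum_{j=1}^dh(\|\X_j\|,\|\Y_j\|)=\sum_{j=1}^d\varphi\big(s_j(\Z)\big).
\]
\end{itemize}
\end{theorem}

\begin{remark}
For matrices, statement (2) and the necessity of \eqref{eq:prof} are essentially contained in \cite{VOH18,IOV20}. If $h$ counts nonzero arguments, statement (2) gives the tubal rank formula of \cite{YDZ26}.
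\end{remark}

\begin{cor}\label{Cor:gap}
Let $0<p<1$.
\begin{itemize}
\item[(1)] We have $\|\Z\|_{S_p}^p\le\|\Z\|_{T_p}^p\le n_3^{1-p}\|\Z\|_{S_p}^p$. Equality holds on the left exactly when all Fourier slices have the same singular values, and on the right exactly when at most one Fourier slice is nonzero.
\item[(2)] Let $\Gamma(\Z)$ be the infimum, over factorizations of width $d\ge1$, of any nondecreasing function of the $2d$ slice norms. If $c_1\|\Z\|_{S_p}^p\le\Gamma(\Z)\le c_2\|\Z\|_{S_p}^p$ whenever $\rank_t(\Z)\le d$, then $c_2\ge n_3^{1-p}c_1$.
\end{itemize}
\end{cor}
\begin{proof}
For (1), apply the strict concavity and the strict subadditivity of $x^p$ to $\sigma_{j1},\dots,\sigma_{jn_3}$ for each $j$. For (2), Theorem \ref{Thm:prof}(1) shows that $\Gamma(\Z)$ depends only on the $s_j(\Z)$. Consider the tensor whose Fourier slices all equal $\bm e_1\bm e_1^\top$, and the tensor whose only nonzero Fourier slice is $\bar Z^{(1)}=n_3\bm e_1\bm e_1^\top$. Both have singular values $(1,0,\dots)$, and their Schatten-$p$ penalties are $1$ and $n_3^{p-1}$. Hence $c_1\le c_2n_3^{p-1}$.
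\end{proof}

\begin{remark}
The best upper constant in \eqref{eq:old} is therefore $n_3^{1-p}/p$. It equals the constant of \cite{YDZ26} when $p_1=p_2$. When $p_1<p_2$, the latter is larger by a factor of order $n_3^{p-p_1/2}$, which is unbounded.
\end{remark}

\subsection{Consequences for the GSAA Model}
For an observed image $\mH$, the penalized GSAA model of \cite{YDZ26} is
\begin{equation}\label{eq:gsaa}
\min_{\X,\Y,\E,\varTheta\in\mathbb S}\ \|\X\|_{F,q}+\|\Y\|_{F,q}+\gamma\varPhi(\E,\varTheta)+\frac\lambda2\|\X*\Y^\top+\E-\mH\|^2,
\end{equation}
where $\gamma,\lambda>0$, $\E$ is the anomaly tensor and $\varTheta$ is a grouping map. The forms of the anomaly penalty $\varPhi$ and the set $\mathbb S$ play no role here. We consider only points where $\varPhi$ is finite.

\begin{cor}\label{Cor:gsaa}
Let $0<q<2$ and $d\le\min\{n_1,n_2\}$.
\begin{itemize}
\item[(1)] At each local minimizer of \eqref{eq:gsaa}, $(\X,\Y)$ are balanced t-SVD factors of $\Z=\X*\Y^\top$ up to a permutation. They have exactly $\rank_t(\Z)$ nonzero slices each, and their penalty is $2\sum_js_j(\Z)^{q/2}$.
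\item[(2)] Fix $(\E,\varTheta)$, and let $(\mu_{jk},\bm u_{jk},\bm v_{jk})$ be a t-SVD of $\mH-\E$. For $j\in[d]$, let $\tau_j$ minimize
\[
2\Big(\frac1{n_3}\sum_k(\mu_{jk}-\tau)_+\Big)^{q/2}+\frac\lambda{2n_3}\sum_k\min\{\mu_{jk},\tau\}^2
\]
over $0\le\tau\le\max_k\mu_{jk}$, and put $z_{jk}=(\mu_{jk}-\tau_j)_+$. The factors with Fourier columns $\sqrt{z_{jk}}\bm u_{jk}$ and $\sqrt{z_{jk}}\bm v_{jk}$ minimize \eqref{eq:gsaa} globally in $(\X,\Y)$.
\end{itemize}
\end{cor}
\begin{proof}
Statement (1) is Theorem \ref{Thm:main} with $p_1=p_2=q$. For (2), take any $(\X,\Y)$ and let $x_{jk}=\sigma_{jk}(\X*\Y^\top)$, which vanishes for $j>d$. By Theorem \ref{Thm:main} and \eqref{eq:mir2}, the terms of \eqref{eq:gsaa} that involve $(\X,\Y)$ sum to at least
\[
\sum_j\Big[2\Big(\frac1{n_3}\sum_kx_{jk}\Big)^{q/2}+\frac\lambda{2n_3}\sum_k(x_{jk}-\mu_{jk})^2\Big].
\]
Minimize each bracket with $j\le d$ over $\R_+^{n_3}$. A minimizer satisfies $x_{jk}\le\mu_{jk}$, and it is the nonnegative vector closest to $(\mu_{jk})_k$ among those with the same sum. It thus has the form $(\mu_{jk}-\tau)_+$ with $\tau$ in the stated range, so $(z_{jk})_k$ is a minimizer. The stated factors attain the resulting lower bound.
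\end{proof}

\begin{remark}
It is observed empirically in \cite{YDZ26} that the number of active slices approaches the tubal rank. Corollary \ref{Cor:gsaa} proves equality with the tubal rank of the fitted background at every local minimizer. The algorithm of \cite{YDZ26} comes with a guarantee only for KKT points, and we make no claim about its iterates.
\end{remark}

\section{Recovery by Group Sparse Factorization}\label{Sec:Rec}
We now compare the two penalties as priors for low tubal rank. Throughout this section, $0<p\le1$, $r\ge1$ and $n_3\ge2$. Both penalties have the form
\[
\Omega(\Z)=\sum_j\Big(\frac1{n_3}\sum_k\sigma_{jk}(\Z)^\beta\Big)^{p/\beta},
\]
with $\beta=1$ for $\|\cdot\|_{T_p}^p$ and $\beta=p$ for $\|\cdot\|_{S_p}^p$.

Let $\M$ be a linear map from $\R^{n_1\times n_2\times n_3}$ to a Euclidean space. We say that $\Omega$ \emph{recovers tubal rank $r$ from $\M$} if every $\Z$ with $\rank_t(\Z)\le r$ is the unique minimizer of $\Omega$ on $\Z+\ker\M$. For $\beta=1$, Theorem \ref{Thm:main} translates this to the factors: with $d=\min\{n_1,n_2\}$, every global minimizer of $J$ subject to $\M(\X*\Y^\top)=\M(\Z)$ has product $\Z$.

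\begin{defi}\textbf{(tensor restricted isometry constant \cite{ZWH19})}
The constant $\delta_{2r}(\M)$ is the least $\delta\ge0$ such that $(1-\delta)\|\W\|^2\le\|\M(\W)\|^2\le(1+\delta)\|\W\|^2$ whenever $\rank_t(\W)\le2r$.
\end{defi}

\subsection{Null Space Analysis}
The first lemma is the tensor form of a known matrix criterion. The reduction to the functions $\min\{x,\tau\}$ in its proof comes from work on the concave Mirsky inequality \cite{Aud14,Fou18}.

\begin{lem}\label{Lem:nsp}
The penalty $\Omega$ recovers tubal rank $r$ from $\M$ if and only if $\Omega(\N_{[r]})<\Omega(\N-\N_{[r]})$ for every nonzero $\N\in\ker\M$.
\end{lem}
\begin{proof}
The condition is necessary because $\N_{[r]}$ and $\N_{[r]}-\N$ have the same image. For sufficiency, it is enough to prove
\begin{equation}\label{eq:pert}
\Omega(\Z+\N)\ge\Omega(\Z)-\Omega(\N_{[r]})+\Omega(\N-\N_{[r]})\quad\text{if }\rank_t(\Z)\le r.
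\end{equation}
Let $\beta=1$. Fix $\tau>0$, and put $f(x)=\min\{x,\tau\}$, $z_j=f(s_j(\Z))$, $h_j=f(s_j(\N))$ and $\mC=\Z+\N$. Let $m$ be the number of $s_j(\mC)$ exceeding $\tau$, and set $l=\min\{m,r\}$ and $\Z'=\Z-\mC_{[m]}$. By \eqref{eq:weyl}, $s_j(\Z')\ge s_{j+m}(\Z)$. Moreover, $s_j(\Z')=0$ for $j>r+m$. Since $f$ is nondecreasing and $1$-Lipschitz, \eqref{eq:mir1} gives
\begin{align*}
\sum_jf(s_j(\mC))&=m\tau+\|\Z'+\N\|_*\ge m\tau+\sum_j|f(s_j(\Z'))-h_j|\\
&\ge m\tau+\sum_{j=1}^{r-l}(z_{j+l}-h_j)+\sum_{j>r+m}h_j.
\end{align*}
Now $m\tau\ge\sum_{j\le l}z_j+\sum_{r+l<j\le r+m}h_j$ and $\sum_{r-l<j\le r}h_j\ge\sum_{r<j\le r+l}h_j$. Hence
\[
\sum_jf(s_j(\mC))\ge\sum_{j\le r}z_j-\sum_{j\le r}h_j+\sum_{j>r}h_j.
\]
For $p=1$, take $\tau$ large. For $p<1$, integrate using $x^p=p(1-p)\int_0^\infty\min\{x,\tau\}\tau^{p-2}\,d\tau$. This proves \eqref{eq:pert} for $\beta=1$. For $\beta=p$, apply the same argument to each Fourier slice, with matrix singular values in place of $s_j$, and average over $k$.
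\end{proof}

The second lemma bounds the leading singular values of a null tensor. It builds on the sparse representation method of Cai and Zhang \cite{CZ14}, its $\ell_p$ form due to Zhang and Li \cite{ZL19}, and the pairwise rounding of Deville and Till\'e \cite{DT98}. The new feature is that the split between leading and trailing singular values may depend on the frequency, which is what yields the sharp constant. Put
\[
\kappa_p=\frac p2\Big(1-\frac p2\Big)^{2/p-1}.
\]

\begin{lem}\label{Lem:rip}
Let $\delta\in(0,1)$, $\delta_{2r}(\M)\le\delta$ and $\rho=2\delta/(1+\delta)$. Let $\N\in\ker\M$ and $\sigma_{jk}=\sigma_{jk}(\N)$. For any $l_k\in\{0,r\}$ with $l_k=l_{k'}$, we have
\begin{equation}\label{eq:key}
(1-\rho)\sum_k\sum_{j\le l_k}\sigma_{jk}^2\le\kappa_p\rho^{2/p}\sum_k(2r-l_k)^{1-2/p}\Big(\sum_{j>l_k}\sigma_{jk}^p\Big)^{2/p}.
\end{equation}
\end{lem}
\begin{proof}
The self-adjoint operator $\T=I-\M^*\M/(1+\delta)$ satisfies $\T\N=\N$ and
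\begin{equation}\label{eq:T}
0\le\langle\W,\T\W\rangle\le\rho\|\W\|^2\quad\text{if }\rank_t(\W)\le2r.
\end{equation}
Write $\N=\sum_a\N_a$, where $a=(j,\{k,k'\})$ runs over the pairs with $\sigma_{jk}>0$ and $\N_a$ keeps the $j$th SVD term of the Fourier slices $k$ and $k'$. These atoms are real and mutually orthogonal. A combination using at most $2r$ atoms from each class $\{k,k'\}$ has tubal rank at most $2r$.

Define $\alpha_k\ge0$ by $(2r-l_k)\alpha_k^p=\sum_{j>l_k}\sigma_{jk}^p$. Give an atom the weight $\pi_a=\pi_{jk}=1$ if $j\le l_k$, and $\pi_a=\pi_{jk}=\min\{1,(\sigma_{jk}/\alpha_k)^p\}$ otherwise. The weights in each class sum to at most $2r$.

Round the weights randomly as follows. While a class has two weights in $(0,1)$, keep their sum fixed and move the pair to one of the two endpoints of its feasible segment in $[0,1]^2$, with probabilities that preserve the mean. If one fractional weight remains in a class, round it to $0$ or $1$, again preserving the mean. This is a finite martingale, and each step changes at most two weights. It ends at $\xi_a\in\{0,1\}$ with $\Ex\xi_a=\pi_a$ and at most $2r$ ones in each class. Set
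\[
\D=\sum_{\pi_a=1}\N_a,\qquad \mR=\sum_{\pi_a<1}\frac{\xi_a}{\pi_a}\N_a,\qquad \W=\D+\mR.
\]
Then $\Ex\W=\N$, and $\W-\N=\mR-\Ex\mR$ is a sum of martingale differences of tubal rank at most $2$. Cross terms have mean zero, so \eqref{eq:T} gives $\Ex\langle\W-\N,\T(\W-\N)\rangle\ge0$. Consequently,
\begin{equation}\label{eq:mean}
\Ex\langle\D,\T\W\rangle=\|\D\|^2,\qquad \Ex\langle\mR,\T\W\rangle\ge\langle\Ex\mR,\N\rangle=\|\Ex\mR\|^2.
\end{equation}

Let $\nu=\rho(1-p/2)$ and $\B=\D+\nu\mR$. Both $\B$ and $\B-\rho\W$ have tubal rank at most $2r$, so
\[
0\le\langle\B-\rho\W,\T(\B-\rho\W)\rangle\le\rho\|\B\|^2-\rho\langle2\B-\rho\W,\T\W\rangle.
\]
Here $2\B-\rho\W=(2-\rho)\D+\rho(1-p)\mR$. Taking expectations and using \eqref{eq:mean}, we obtain
\[
(1-\rho)\|\D\|^2\le\nu^2\,\Ex\|\mR\|^2-\rho(1-p)\|\Ex\mR\|^2=\frac1{n_3}\sum_{0<\pi_{jk}<1}\alpha_k^2\,\pi_{jk}\,\psi(\pi_{jk}),
\]
where $\psi(x)=x^{2/p-2}\big(\nu^2-\rho(1-p)x\big)$. Since $\psi'(x)=\frac{2(1-p)}p\nu x^{2/p-3}(\nu-x)$, we have $\psi(x)\le\psi(\nu)=\kappa_p\rho^{2/p}$ for $x>0$. Finally, $\sum_{j>l_k}\pi_{jk}\le2r-l_k$ and $n_3\|\D\|^2\ge\sum_k\sum_{j\le l_k}\sigma_{jk}^2$, which gives \eqref{eq:key}.
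\end{proof}

\subsection{Recovery Thresholds}
Let $\delta^*(\Omega)$ be the infimum of $\delta_{2r}(\M)$ over all $n_1,n_2$ and all $\M$ from which $\Omega$ fails to recover tubal rank $r$. It depends on $p$, $r$ and $n_3$. Thus $\delta_{2r}(\M)<\delta^*(\Omega)$ guarantees recovery, and no larger bound does.

\begin{theorem}\label{Thm:rip}
Let $K=n_3^{p/2}$ for $\Omega=\|\cdot\|_{T_p}^p$, and let $K=n_3^{1-p/2}$ for $\Omega=\|\cdot\|_{S_p}^p$.
\begin{itemize}
\item[(1)] We have $\dfrac1{2K-1+p}\le\delta^*(\Omega)\le\dfrac3{2K-1}$.
\item[(2)] For fixed $p$, uniformly in $r$,
\[
\lim_{n_3\to\infty}K\delta^*(\Omega)=C_p:=p^{-p/2}\Big(1-\frac p2\Big)^{p/2-1}.
\]
\item[(3)] For fixed $p<1$, all sufficiently large $n_3$ and every $r$, there is a map $\M$ from which $\|\cdot\|_{T_p}^p$ recovers tubal rank $r$, while $\|\cdot\|_{S_q}^q$ fails for every $q\in(0,1]$.
\end{itemize}
\end{theorem}

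\begin{remark}
The ratio of the two thresholds is $(1+o(1))n_3^{1-p}$, the sharp constant of Corollary \ref{Cor:gap}. The two penalties also behave in opposite ways for small $p$. As $p\to0$ with $n_3$ fixed, the lower bound in (1) for group sparsity tends to $1$, whereas the Schatten-$p$ threshold is of order $1/n_3$. This comparison concerns the worst case; it does not order the penalties for each individual $\M$.
\end{remark}

\begin{remark}
For the tensor nuclear norm, Zhang et al.\ \cite{ZWH19} assume $\delta_{2r}<(n_3^2+1)^{-1/2}$, and their Lemma 3.2 already gives the null space condition when $\delta_{2r}<(n_3+1)^{-1/2}$. The case $p=1$ of Theorem \ref{Thm:rip} shows that the true threshold is $(1+o(1))\sqrt{2/n_3}$.
\end{remark}

\section{Conclusions}\label{Sec:Con}
For $p\le1$, group sparsity on the lateral slices of two t-product factors induces exactly the $\ell_p$ penalty on the tensor singular values. The underlying factorization problem has no spurious local minimizers, and for $p<1$ its solutions reveal the t-SVD. The induced regularizer differs from the tensor Schatten-$p$ penalty by a factor of up to $n_3^{1-p}$, and its restricted isometry threshold is asymptotically larger by the same factor. For finite $n_3$, the thresholds are determined here only within a factor of three.

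\section*{Supplementary Material}
\subsection*{A. Proof of Theorem \ref{Thm:main}}
The feasible set is nonempty and closed, and $J$ is continuous and coercive. Hence a global minimizer exists. Let $(\X,\Y)$ be any local minimizer. We show that it has the value in (1) and, for $p<1$, the form in (3). Since the pairs in (3) are feasible and have value $\frac1p\|\Z\|_{T_p}^p$, all three statements follow.

\emph{Step 1: Balancing.}
The curve $(e^t\X_j,e^{-t}\Y_j)$ preserves the product. Differentiating $J$ at $t=0$ gives $\|\X_j\|^{p_1}=\|\Y_j\|^{p_2}$. Both sides therefore equal $c_j^p$, where $c_j=\|\X_j\|\|\Y_j\|$, and
\begin{equation}\label{eq:val}
J(\X,\Y)=\frac1p\sum_{j=1}^dc_j^p.
\end{equation}
Rescale each nonzero pair of slices by reciprocal positive numbers to obtain a feasible pair $(\mP,\Q)$ with $\|\mP_j\|^2=\|\Q_j\|^2=c_j$. We claim that $(\mP,\Q)$ is a local minimizer on the feasible set of
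\[
F(\mP',\Q')=\sum_jg_j^p,\qquad g_j=\tfrac12\big(\|\mP'_j\|^2+\|\Q'_j\|^2\big).
\]
Given $(\mP',\Q')$, put $c'_j=\|\mP'_j\|\|\Q'_j\|$. Let $\Xi(\mP',\Q')$ be obtained by rescaling the $j$th slices to have norms $(c'_j)^{p/p_1}$ and $(c'_j)^{p/p_2}$, so that both become zero if $c'_j=0$. The map $\Xi$ is continuous, preserves the product, and sends $(\mP,\Q)$ to $(\X,\Y)$. Since $g_j\ge c'_j$, every feasible pair near $(\mP,\Q)$ satisfies
\[
F(\mP',\Q')\ge pJ\big(\Xi(\mP',\Q')\big)\ge pJ(\X,\Y)=F(\mP,\Q).
\]
This proves the claim.

\emph{Step 2: The Gram matrices agree at every frequency.}
Fix $k$ and put $\omega=|\{k,k'\}|/n_3$. Let $\bm x_j$ and $\bm y_j$ be the columns of $\bar P^{(k)}$ and $\bar Q^{(k)}$, and define $A=A^{(k)}$ and $B$ by $A_{ij}=\bm x_i^H\bm x_j$ and $B_{ij}=\bm y_i^H\bm y_j$. Both entries vanish if $c_ic_j=0$, so assume $c_i,c_j>0$.

The variation $(e^t\bm x_j,e^{-t}\bm y_j)$ gives $A_{jj}=B_{jj}$. For $i\ne j$ and $\zeta\in\mathbb F_k$, the variation
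\[
\bm x_j\mapsto\bm x_j+t\zeta\bm x_i,\qquad \bm y_i\mapsto\bm y_i-t\bar\zeta\bm y_j
\]
also preserves the product. At $t=0$, the derivatives of $g_j$ and $g_i$ are $\omega\operatorname{Re}(\zeta A_{ji})$ and $-\omega\operatorname{Re}(\zeta B_{ji})$. The derivative of $F$ vanishes for every $\zeta$, so $c_j^{p-1}A_{ji}=c_i^{p-1}B_{ji}$. Exchanging $i$ and $j$ and conjugating gives $c_i^{p-1}A_{ji}=c_j^{p-1}B_{ji}$. Adding the two equations yields $A_{ji}=B_{ji}$. Thus $A=B$.

It follows that
\[
(\bar Z^{(k)})^H\bar Z^{(k)}=\bar Q^{(k)}A(\bar Q^{(k)})^H=\big(\bar Q^{(k)}(\bar Q^{(k)})^H\big)^2.
\]
The nonzero singular values of $\bar Z^{(k)}$ are therefore the nonzero eigenvalues of $A^{(k)}$. By Parseval's identity,
\begin{equation}\label{eq:trace}
c_j=\frac1{n_3}\sum_kA^{(k)}_{jj},\qquad \sum_jc_j=\|\Z\|_*.
\end{equation}
Together with \eqref{eq:val}, this settles the case $p=1$.

\emph{Step 3: Rotations at one frequency.}
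For $i\ne j$, choose $\zeta\in\mathbb F_k$ with $|\zeta|=1$ and $\zeta A_{ij}=|A_{ij}|$. Replace $(\bm x_i,\bm x_j)$ by
\[
(\cos t\,\bm x_i+\zeta\sin t\,\bm x_j,\ -\bar\zeta\sin t\,\bm x_i+\cos t\,\bm x_j),
\]
and transform $(\bm y_i,\bm y_j)$ in the same way. The transformation is unitary, so it preserves the product. Because $A=B$, it changes $(g_i,g_j)$ to $(c_i+\Delta(t),c_j-\Delta(t))$, where
\[
\Delta(t)=\omega\big(|A_{ij}|\sin2t+(A_{jj}-A_{ii})\sin^2t\big).
\]

\emph{Step 4: The case $p<1$.}
Permute the slices so that $c_1\ge\dots\ge c_d$, and let $i<j$. If $c_j>0$, strict concavity gives $(c_i+\Delta)^p+(c_j-\Delta)^p<c_i^p+c_j^p$ for $0<\Delta\le c_j$. This includes the case $c_i=c_j$. Local minimality thus forces $\Delta(t)\le0$ for all small $t$, and hence $A_{ij}=0$ and $A_{jj}\le A_{ii}$. Both conclusions are trivial if $c_j=0$.

Every $A^{(k)}$ is therefore diagonal with nonincreasing entries. By Step 2, $A^{(k)}_{jj}=\sigma_{jk}(\Z)$, and \eqref{eq:trace} gives $c_j=s_j(\Z)$. Now \eqref{eq:val} is the value in (1). Normalizing the nonzero columns of $\bar P^{(k)}$ and $\bar Q^{(k)}$ and completing them to orthonormal bases gives a t-SVD whose balanced factors are $(\mP,\Q)$. Undoing the rescaling of Step 1 gives the form in (3).

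\emph{Step 5: The case $p>1$.}
Suppose $c_i>c_j$. By \eqref{eq:trace}, some frequency has $A_{ii}>A_{jj}$, and there $\Delta(t)<0$ for small $t<0$. By strict convexity, $F$ decreases when $0<-\Delta(t)<c_i-c_j$. This contradicts local minimality. Hence all $c_j$ equal $\|\Z\|_*/d$, and \eqref{eq:val} is again the value in (1). \hfill\rule{0.3em}{0.5em}

\subsection*{B. Proof of Theorem \ref{Thm:prof}}
Write $s_j=s_j(\Z)$ and $c_j=a_jb_j$.

\emph{Necessity in (1).}
The Fourier slices of $\X_j*\Y_j^\top$ have rank at most one, so the Cauchy--Schwarz inequality over $k$ gives $\|\X_j*\Y_j^\top\|_*\le\|\X_j\|\|\Y_j\|$. The tensor $\sum_{j\in I}\X_j*\Y_j^\top$ has tubal rank at most $|I|$. By \eqref{eq:weyl},
\[
\sum_{j>|I|}s_j\le\Big\|\sum_{j\notin I}\X_j*\Y_j^\top\Big\|_*\le\sum_{j\notin I}c_j.
\]

\emph{Sufficiency in (1).}
Assume $c_1\ge\dots\ge c_d$. Since $\sum_jc_j\ge\sum_js_j$, there is $\tau\ge0$ such that $\tilde c_j=\min\{c_j,\tau\}$ satisfies $\sum_j\tilde c_j=\sum_js_j$. Let $l$ be the number of $c_j$ exceeding $\tau$. For $m\ge l$, condition \eqref{eq:prof} with $I=[m]$ gives $\sum_{j\le m}\tilde c_j\le\sum_{j\le m}s_j$. For $m<l$ the same inequality holds, because $m\tau\le\frac ml\sum_{j\le l}s_j\le\sum_{j\le m}s_j$. Thus $\tilde{\bm c}$ is majorized by $\bm s=(s_1,\dots,s_d)$.

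Horn's theorem \cite{Horn54} states that every vector majorized by $\bm s$ is the diagonal of $O^\top\operatorname{diag}(\bm s)O$ for some real orthogonal matrix $O$. So $\tilde c_j=\sum_iO_{ij}^2s_i$. Take balanced t-SVD factors $(\mP,\Q)$, and put $\mP'_j=\sum_iO_{ij}\mP_i$ and $\Q'_j=\sum_iO_{ij}\Q_i$. Then $\mP'*\Q'^\top=\Z$ and $\|\mP'_j\|^2=\|\Q'_j\|^2=\tilde c_j\le a_jb_j$. If $c_j=0$, both slices vanish. Otherwise, multiply them by $\sqrt{a_j/b_j}$ and $\sqrt{b_j/a_j}$, respectively. This gives the required factorization.

\emph{Statement (2).}
Given a factorization, let $a_j$ and $b_j$ be its slice norms. They satisfy \eqref{eq:prof}, so the construction above applies. The matrix $(O_{ij}^2)$ is doubly stochastic, and Jensen's inequality gives
\[
\sum_jh(a_j,b_j)\ge\sum_j\varphi(\tilde c_j)\ge\sum_{i,j}O_{ij}^2\varphi(s_i)=\sum_i\varphi(s_i).
\]
Conversely, start from balanced t-SVD factors. If $s_j>0$, the $j$th slices can be rescaled to any norms $(a,b)$ with $ab=s_j$. If $s_j=0$, they can be replaced by any slices with norms satisfying $ab=0$. Taking the infimum for each $j$ gives the reverse inequality. \hfill\rule{0.3em}{0.5em}

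\subsection*{C. Proof of Theorem \ref{Thm:rip}}
For both penalties, $K^{2/p}=n_3^{2/\beta-1}$.

\emph{Step 1: The lower bound in (1).}
Suppose that recovery fails and $\delta_{2r}(\M)\le\delta$ for some $\delta\in(0,1)$. Put $\rho=2\delta/(1+\delta)$. Lemma \ref{Lem:nsp} gives a nonzero $\N\in\ker\M$ with $\Omega(\N-\N_{[r]})\le\Omega(\N_{[r]})$. With $\sigma_{jk}=\sigma_{jk}(\N)$, define
\[
m_k=\Big(\frac1r\sum_{j\le r}\sigma_{jk}^2\Big)^{1/2},\qquad t_k=\Big(\frac1r\sum_{j>r}\sigma_{jk}^p\Big)^{1/p}.
\]
The reverse Minkowski inequality with exponent $p/\beta\le1$, the choice of $\N$, and the power mean inequality give
\begin{align*}
\sum_kt_k^\beta&\le\Big(\frac1r\sum_{j>r}\Big(\sum_k\sigma_{jk}^\beta\Big)^{p/\beta}\Big)^{\beta/p}\le\Big(\frac1r\sum_{j\le r}\Big(\sum_k\sigma_{jk}^\beta\Big)^{p/\beta}\Big)^{\beta/p}\\
&\le\frac1r\sum_{j\le r}\sum_k\sigma_{jk}^\beta\le\sum_km_k^\beta.
\end{align*}
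Scale $\N$ so that $\sum_km_k^\beta=1$. Then $\sum_kt_k^2\le\sum_kt_k^\beta\le1$, and H\"older's inequality gives $\sum_km_k^2\ge K^{-2/p}$. Lemma \ref{Lem:rip} with all $l_k=r$ yields
\begin{equation}\label{eq:star}
(1-\rho)K^{-2/p}\le(1-\rho)\sum_km_k^2\le\kappa_p\rho^{2/p}.
\end{equation}
Bernoulli's inequality gives $(1+\frac p{2-p})^{(2-p)/p}\ge2$, that is, $\kappa_p\le p/4$. If $\delta=1/(2K-1+p)$, then $\rho=1/(K+p/2)$. In this case $K\rho<1$ and $1-\rho\ge p/(2+p)>p/4$, contradicting \eqref{eq:star}.

\emph{Step 2: The lower bound in (2).}
Fix $c>0$. Suppose that recovery fails along a sequence with $n_3\to\infty$, arbitrary $r$, and $\delta_{2r}(\M)\le\delta=c/K$. We must show that $c\ge C_p$. Here $K\to\infty$, $\rho\to0$ and $K\rho\to2c$. By \eqref{eq:star}, $\max_km_k\to0$.

Fix $\varepsilon>0$ and let $I=\{k:t_k>\varepsilon\}$. This set is closed under $k\mapsto k'$, and $|I|\le\varepsilon^{-\beta}$. Hence $\sum_{k\notin I}m_k^\beta\to1$, and
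\[
\sum_{k\notin I}m_k^2\ge(1-o(1))K^{-2/p},\qquad \sum_{k\notin I}t_k^2\le\varepsilon^{2-\beta}.
\]
For $k\in I$ we have $\frac1r\sum_j\sigma_{jk}^p\le m_k^p+t_k^p\le(1+o(1))t_k^p$, uniformly in $k$. Apply Lemma \ref{Lem:rip} with $l_k=0$ on $I$ and $l_k=r$ elsewhere. After division by $r$, it gives
\[
(1-o(1))K^{-2/p}\le\kappa_p\rho^{2/p}\big(2^{1-2/p}(1+o(1))+\varepsilon^{2-\beta}\big).
\]
Multiply by $K^{2/p}$, let $n_3\to\infty$, and then let $\varepsilon\to0$. We obtain $1\le2\kappa_pc^{2/p}$, that is, $c\ge(2\kappa_p)^{-p/2}=C_p$.

\emph{Step 3: The upper bounds.}
As Davies and Gribonval \cite{DG09} did for vectors, we use a scaled projection with a one-dimensional kernel. Let $y>0$, let $L\ge r$ be an integer, and take $n_1=n_2=r+L$. Define a real tensor $\N$ by
\[
\bar N^{(1)}=yI_{r+L},\qquad \bar N^{(k)}=\operatorname{diag}(I_r,0)\quad(k\ge2).
\]
Then
\begin{equation}\label{eq:ratio}
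\frac{\Omega(\N_{[r]})}{\Omega(\N-\N_{[r]})}=\frac{r\Lambda}L,\qquad \Lambda=\Big(1+\frac{n_3-1}{y^\beta}\Big)^{p/\beta}>1.
\end{equation}
Put $\eta=(n_3-1)/y^2$ and
\[
\rho=\frac{\|\N_{[2r]}\|^2}{\|\N\|^2}=\frac{2+\eta}{1+L/r+\eta},\qquad \delta=\frac\rho{2-\rho}=\frac{2+\eta}{2L/r+\eta}.
\]
Let $\M$ be $\sqrt{1+\delta}$ times the orthogonal projection onto $\N^\perp$. If $\rank_t(\W)\le2r$, expanding \eqref{eq:mir2} for $\pm\W$ and $\N$ and using the Cauchy--Schwarz inequality gives $|\langle\W,\N\rangle|\le\|\W\|\|\N_{[2r]}\|$. The squared norm of the projection of $\W$ thus lies between $(1-\rho)\|\W\|^2$ and $\|\W\|^2$. Since $(1+\delta)(1-\rho)=1-\delta$, we have $\delta_{2r}(\M)\le\delta$.

Choose $L=\lceil r\Lambda\rceil-1$, so that $r\le L<r\Lambda$ and $L/r\ge\Lambda-1$. By \eqref{eq:ratio} and Lemma \ref{Lem:nsp}, recovery fails. For $y=\sqrt{n_3}$ we have $\Lambda\ge K$ and $\eta<1$. As $\delta$ is nondecreasing in $\eta$, we get $\delta\le3/(2L/r+1)\le3/(2K-1)$, which completes (1).

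Next take $y=\sqrt{un_3}$ with $u=(2-p)/(2p)$. As $n_3\to\infty$, we have $\eta\to1/u$ and $\Lambda/K\to u^{-p/2}$. Since $\Lambda-1\le L/r<\Lambda$,
\[
K\delta\to\Big(1+\frac1{2u}\Big)u^{p/2}=C_p
\]
uniformly in $r$. This completes (2).

\emph{Step 4: Statement (3).}
Use the map of Step 3 with $y=\sqrt{n_3}$ and $L=\lceil r\sqrt{n_3}\rceil-1$. For every Schatten-$q$ penalty with $q\le1$, we have $\Lambda\ge n_3^{1-q/2}\ge\sqrt{n_3}>L/r$, so recovery fails. For $\|\cdot\|_{T_p}^p$ with $p<1$ and large $n_3$, we have $\Lambda\le(1+\sqrt{n_3})^p<\sqrt{n_3}-1\le L/r$. The kernel of $\M$ is spanned by $\N$, so \eqref{eq:ratio} and Lemma \ref{Lem:nsp} give recovery. \hfill\rule{0.3em}{0.5em}

\end{document}
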